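# A short proof of the Trotter–Kato–Neveu theorem for nonlinear semigroups in Hilbert space

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the convergence theorem of Brezis [4, Theorem 11]. For maximal monotone operators $A_n$ and $A$ in a Hilbert space, it states that convergence of the resolvents on $\overline{D(A)}$, convergence of the minimal sections and convergence of the semigroups are equivalent. We regard it as the main theorem of [4]: it has the longest proof there, and it uses the estimates of the second section of that paper. The range theorems of the first section are independent of it and are not considered here.

In §I we list the facts on a single maximal monotone operator that will be used.

In §II we prove the theorem in full by a cycle of three implications. The delicate one, from semigroups to resolvents, comes from adding two integral inequalities and testing the sum on a single orbit. Remarks on earlier proofs follow.

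## §I. Maximal monotone operators and their orbits

Let $A$ be a maximal monotone operator in a real Hilbert space $H$. For $\lambda>0$ we write
$$K=\overline{D(A)},\qquad J_\lambda=(I+\lambda A)^{-1},\qquad A_\lambda=\lambda^{-1}(I-J_\lambda).$$
The element of least norm of $Ax$ is $A^\circ x$, and $S(t)$ is the semigroup generated by $-A$. From the general theory we need only the following facts [3, Chapters II and III].

* **(F1)** $J_\lambda$ is a contraction defined on all of $H$, and $A_\lambda x\in AJ_\lambda x$. If $x\in D(A)$, then $|A_\lambda x|\le |A^\circ x|$, and $A_\lambda x\to A^\circ x$ as $\lambda\to0$.
* **(F2)** $K$ is convex.
* **(F3)** $S(t)$ is a semigroup of contractions of $K$ with continuous orbits. If $x\in D(A)$, the orbit $y(t)=S(t)x$ stays in $D(A)$, is Lipschitz with constant $|A^\circ x|$, and satisfies $y'=-A^\circ y$ a.e.

Let $x\in K$, $y(t)=S(t)x$ and $f\in Av$. Then for $t\ge0$
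$$\tfrac12|y(t)-v|^2-\tfrac12|x-v|^2\le\int_0^t(f,\,v-y(s))\,ds, \tag{1}$$
$$|y(t)-v|\le|x-v|+t|f|. \tag{2}$$
Indeed, for $x\in D(A)$ the derivative of $\frac12|y-v|^2$ is $(A^\circ y,v-y)$ a.e., which is at most $(f,v-y)$ by monotonicity. This gives (1) for $x\in D(A)$, and then for $x\in K$ by density. For (2), combine $|S(t)x-S(t)v|\le|x-v|$ with $|S(t)v-v|\le t|A^\circ v|\le t|f|$.

## §II. The convergence theorem

Let $A_n$ ($n\ge1$) and $A$ be maximal monotone operators in $H$. The objects attached to $A_n$ are denoted by $K_n$, $J^n_\lambda$, $A^n_\lambda$, $A_n^\circ$ and $S_n(t)$. No relation between the domains is assumed.

The following is Theorem 11 of [4]. Its predecessors include results of Miyadera–Oharu [9], Bénilan [2], Brezis–Pazy [5] and Goldstein [6].

**Theorem.** *Each of the following three properties implies the other two.*

* **(a)** *$J^n_\lambda x\to J_\lambda x$ for every $x\in K$ and every $\lambda>0$.*
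* **(b)** *For every $x\in D(A)$ there are $x_n\in D(A_n)$ with $x_n\to x$ and $A_n^\circ x_n\to A^\circ x$.*
* **(c)** *For every $x\in K$ there are $x_n\in K_n$ with $x_n\to x$ and $S_n(t)x_n\to S(t)x$ for each $t\ge0$.*

*When they hold, the convergence in (a) is uniform for bounded $\lambda$, and the convergence in (c) is uniform for bounded $t$.*

**Remark.** It is enough to check (a), (c) and the uniformity statements for $x\in D(A)$. For (a) this is clear, since resolvents are contractions.

Suppose that (c) is known on $D(A)$, and let $x\in K$. Take $\xi\in D(A)$ and the corresponding sequence $\xi_n$. Then $\limsup\operatorname{dist}(x,D(A_n))\le|x-\xi|$, which is arbitrarily small. So there are $x_n\in D(A_n)$ with $x_n\to x$. Moreover, for any $x_n\in K_n$ tending to $x$,
$$|S_n(t)x_n-S(t)x|\le|x_n-\xi_n|+|S_n(t)\xi_n-S(t)\xi|+|\xi-x| .$$
Hence convergence, whether pointwise or uniform for bounded $t$, passes from $D(A)$ to $K$. We also see that in (c) every sequence $x_n\in K_n$ tending to $x$ will do, and that one may take $x_n\in D(A_n)$.

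**Proof of the Theorem.** We show that (a) ⇒ (b) ⇒ (c) ⇒ (a).

### Part A. (a) ⇒ (b)

Let $x\in D(A)$ and $p=A^\circ x$. We have $A^n_\lambda x\to A_\lambda x$ for each fixed $\lambda$, and $A_\lambda x\to p$ as $\lambda\to0$. So if $\lambda_n\to0$ slowly enough,
$$g_n:=A^n_{\lambda_n}x\to p\qquad\text{and}\qquad k_n:=A^n_{2\lambda_n}x\to p .$$
Put $x_n=x-\lambda_ng_n$. Then $x_n\to x$, $g_n\in A_nx_n$ and $k_n\in A_n(x-2\lambda_nk_n)$. Minimality and monotonicity give
$$|A_n^\circ x_n|\le|g_n|,\qquad (A_n^\circ x_n-k_n,\;2k_n-g_n)\ge0 .$$
Thus $\limsup|A_n^\circ x_n|\le|p|$ and $\liminf\,(A_n^\circ x_n,p)\ge|p|^2$. Expanding the square, we get $|A_n^\circ x_n-p|^2\to0$.

### Part B. (b) ⇒ (c), uniformly for bounded $t$

Let $x\in D(A)$ and take $x_n$ from (b). Put
$$y(t)=S(t)x,\qquad y_n(t)=S_n(t)x_n,\qquad e_n=\tfrac12|y_n-y|^2 .$$
All these orbits are Lipschitz with constant $M=\sup_n|A_n^\circ x_n|$. Hence the derivatives $e_n'$ are uniformly bounded on any interval $[0,T]$.

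Almost every $t$ is such that all these orbits satisfy their differential equations at $t$. Fix such a $t$. By (b) there are $\xi_n\in D(A_n)$ with $\xi_n\to y(t)$ and $A_n^\circ\xi_n\to A^\circ y(t)$. Since $y_n(t)$ and $A_n^\circ y_n(t)$ are bounded,
$$\begin{aligned}e_n'(t)&=\big(A^\circ y(t)-A_n^\circ y_n(t),\;y_n(t)-y(t)\big)\\&=\big(A_n^\circ\xi_n-A_n^\circ y_n(t),\;y_n(t)-\xi_n\big)+o(1).\end{aligned}$$
The last scalar product is nonpositive by monotonicity. So the positive parts $(e_n')^+$ tend to $0$ a.e., and bounded convergence gives
$$\sup_{[0,T]}e_n\le e_n(0)+\int_0^T(e_n')^+\,dt\longrightarrow0 .$$

### Part C. (c) ⇒ (a)

Multiplying all the operators by $\lambda$ only rescales time, so we may take $\lambda=1$. Fix $z\in K$ and put $u=J_1z$, $u_n=J_1^nz$. Thus $z-u\in Au$ and $z-u_n\in A_nu_n$.

Let $x\in K$ be arbitrary, take $x_n$ from (c), and put $y(t)=S(t)x$, $y_n(t)=S_n(t)x_n$. Inequalities (1) and (2), applied to $A_n$, read
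$$\tfrac12|y_n(t)-u_n|^2-\tfrac12|x_n-u_n|^2\le\int_0^t(z-u_n,\,u_n-y_n(s))\,ds, \tag{3}$$
$$|y_n(s)-u_n|\le|x_n-u_n|+s|z-u_n| . \tag{4}$$
The left side of (3) is affine in $u_n$, because the terms $|u_n|^2$ cancel. By (4), the absolute value of the integrand is at most $c\,(1+|u_n|^2)$, where $c$ is independent of $n$ and of $s\in[0,t]$.

It follows that $u_n$ is bounded. Otherwise $|u_n|\to\infty$ along a subsequence; take $t=1$ in (3) and divide by $|u_n|^2$. The left side tends to $0$, while the integrand stays bounded and tends to $-1$ for each $s$. This would give $0\le-1$.

Consider now any subsequence along which $u_n\rightharpoonup w$ weakly and $|u_n-w|^2$ has a limit $L$. Every subsequence contains one of this kind, so it suffices to show that $L=0$ and $w=u$. Since $|u_n|^2\to|w|^2+L$, bounded convergence in (3) yields, for every $x\in K$,
$$\tfrac12|y(t)-w|^2-\tfrac12|x-w|^2+tL\le\int_0^t(z-w,\,w-y(s))\,ds .$$
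Add to this inequality (1) with $v=u$ and $f=z-u$. In terms of the midpoint $m=\frac12(u+w)$, the sum is
$$|y(t)-m|^2-|x-m|^2+t\Big(L+\tfrac12|w-u|^2\Big)\le2\int_0^t(z-m,\,m-y(s))\,ds. \tag{5}$$

*Choose for $x$ the projection of $m$ on $K$.* The orbit stays in $K$, so $|y(t)-m|\ge|x-m|$. Dividing (5) by $t$ and letting $t\to0$, we obtain
$$L+\tfrac12|w-u|^2\le2(z-m,\,m-x)\le2(z-x,\,m-x)\le0 . \tag{6}$$
The last inequality is the characteristic property of the projection, since $z\in K$. Hence $L=0$ and $w=u$, which proves (a).

### Uniformity for bounded $\lambda$

Here we argue as in [4]. Let $x\in D(A)$, and take $x_n$ and $M$ as in Part B. Since $A^n_\lambda x_n\in A_nJ^n_\lambda x_n$, we have
$$J^n_\lambda x_n=J^n_\mu\big(x_n-(\lambda-\mu)A^n_\lambda x_n\big),\qquad\text{so}\qquad|J^n_\lambda x_n-J^n_\mu x_n|\le M|\lambda-\mu| .$$
Also $|J^n_\lambda x_n-J^n_\lambda x|\le|x_n-x|$ for all $\lambda$. By (a), the $M$-Lipschitz functions $\lambda\mapsto J^n_\lambda x_n$ therefore converge pointwise to $J_\lambda x$, and hence uniformly on bounded intervals. The same then holds for $J^n_\lambda x$. ∎

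**Remarks.**

1) The proof in [4] has four implications, and it relies on the following tools.

* For (c) ⇒ (a), it introduces the auxiliary resolvents $\big(I+\frac\lambda t(I-S_n(t))\big)^{-1}$. It needs a convergence lemma for them (Lemma 1), two comparison estimates (Theorems 8 and 9), and a bound obtained from Baire's theorem (Lemma 2).
* For (a) ⇒ (b) and (b) ⇒ (a), it uses the theorem that $A^\circ$ is a principal section of $A$ [3, Proposition 2.7].
* For (a) ⇒ (c), it uses the error estimate in the exponential formula.

None of these is used above. Apart from (F1)–(F3), we used bounded convergence, one extraction of a weakly convergent subsequence, and one projection.

2) The closest work to Part C is the extension of Bénilan's Hilbert space converse [2] to classes of smooth Banach spaces, by Kobayashi [7] and Reich [10]. Kobayashi's theorem assumes nested domains and convergence that is already uniform for bounded $t$. Neither is assumed in (c).

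The idea of starting an orbit at the point of $K$ that minimizes an asymptotic distance belongs to this line of work, and goes back, as I recall, to Baillon [1]. Those proofs, which I describe from memory, have three stages. They bound the resolvents by an estimate such as [4, Theorem 9], obtain a strongly convergent subsequence by minimization, and identify its limit by a further argument. Testing at a midpoint is also a known device; I recall it from the proof of [3, Proposition 2.7] and from Reich's work.

Part C simplifies this scheme in two ways. The inequalities for $u$ and $u_n$ are added *before* minimizing, so that the single line (6) gives strong convergence and identifies the limit. And the domination (4) lets (3) supply its own a priori bound, from convergence at each fixed time alone.

3) Part B is an energy argument of a classical kind (compare Miyadera [8] and Miyadera–Oharu [9]), and no novelty is claimed for it. Its place in the cycle makes a separate proof of (b) ⇒ (a) unnecessary. Inequality (1) is the standard integral inequality, which appears as (16) in [4].

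4) The assumption $z\in K$ enters only in the last inequality of (6), and it cannot be dropped. Let $A_n=0$, and let $A$ have domain $\{0\}$, with $A0=H$. Then (a), (b) and (c) hold, but $J^n_\lambda z=z$ and $J_\lambda z=0$ for every $z\in H$.
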